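\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\newcommand{\e}{\mathbf e}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\G}{\mathsf G}

\title{On the Optimality of Immediate Swapping in a\\ Multipartite Entanglement Distribution Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a quantum switch that receives Bell pairs from $k$ links as independent Poisson processes, stores them in an unlimited ideal memory, and swaps pairs from any $n<k$ distinct links into an $n$-partite entangled state. Nain, Vardoyan, Guha and Towsley analyzed the protocol that swaps as soon as it can. We ask whether a non-anticipative policy can use less memory by postponing swaps. For identical links it cannot: for all $k>n\ge2$, immediate swapping minimizes the expected cumulative memory occupancy over every horizon, and postponement remains useless if pairs may be discarded at a price. In particular, $k(n-1)/(2(k-n))$ is the minimum average occupancy over all policies that discard nothing. For such policies and non-identical links, we prove a conservation inequality that holds throughout the stability region and is tight for immediate swapping. We also prove that immediate swapping is exactly optimal whenever no link supplies more than a fraction $0.33/n$ of the pairs, and that this becomes false if $0.33$ is replaced by $0.433$.
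\end{abstract}

\section{Introduction}
\label{sec:intro}
Conference key agreement, secret sharing and distributed sensing all consume entanglement shared by several users. A quantum switch supplies it by collecting Bell pairs from the users and combining them. The pairs arrive at random times, so some of them have to wait, and waiting uses scarce memory and degrades the final state. A designer therefore needs to know how little storage is possible, and which protocol achieves it.

Nain, Vardoyan, Guha and Towsley \cite{NVGT20} studied a switch with $k$ identical links that creates an $n$-partite state as soon as $n$ links hold a pair. They proved that it is stable if and only if $k>n$, and that it then stores $k(n-1)/(2(k-n))$ qubits on average. For $k=n+1$ this is about $n^2/2$, although each delivered state has only $n$ qubits. Their analysis does not say whether this cost is due to the protocol or is unavoidable.

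In abstract terms, items of $k$ types arrive one at a time, and a controller may at any moment remove $n$ items of distinct types. There is a real reason to wait. Take $k=3$ and $n=2$, and suppose that the first four items have types $1,2,3,3$. A controller that removes the first two at once is left with two items that it cannot combine, while one that waits removes all four. Thus immediate swapping is not optimal on every sample path. It does not even minimize the expected occupancy at a fixed time. The value of keeping a choice open has to be weighed against the cost of holding $n$ more items.

We carry out this comparison over all non-anticipative policies, for Poisson arrivals and an initially empty switch. Let $\rho_i/n$ be the fraction of the pairs that link $i$ supplies, and call a policy \emph{lossless} if it never discards a pair. The results hold for $k>n\ge2$:
\begin{itemize}
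\item[-] for identical links, every horizon and every price on discarded pairs, some optimal policy never postpones a swap; the minimum average occupancy of a lossless policy is therefore (Section \ref{sec:identical})
\[
\frac{k(n-1)}{2(k-n)};
\]
\item[-] if all $\rho_i<1$, the average numbers $\bar Q_i$ of pairs that a lossless policy stores for the links satisfy (Section \ref{sec:conservation})
\[
\sum_{i=1}^k(1-\rho_i)\bar Q_i\ \ge\ \frac{n-1}{2},
\]
with equality for immediate swapping;
\item[-] if all $\rho_i\le0.33$, immediate swapping is optimal among lossless policies for every horizon, whereas there are switches with all $\rho_i\le0.433$ for which postponing strictly lowers the average occupancy (Section \ref{sec:hetero}).
\end{itemize}

Section \ref{sec:background} gives the physical background and Section \ref{sec:related} discusses related work. Section \ref{sec:model} defines the control problem and our main tool, a reduction of any memory content to $n$ balanced queues. Sections \ref{sec:identical}--\ref{sec:hetero} prove the results, and Section \ref{sec:conclusion} lists what remains open.

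\section{Background}
\label{sec:background}
Each user is joined to the switch by a link that repeatedly attempts to create a Bell pair. After a success, the user stores one qubit and the switch stores the other. A joint measurement on switch qubits from $n$ distinct links, called a swap, leaves the $n$ users in a Greenberger--Horne--Zeilinger (GHZ) state. As in \cite{NVGT20}, any $n$ users may be served, and a swap is a single instantaneous operation. It may fail with a fixed probability, but it consumes its $n$ pairs in either case, so failures do not affect the memory.

The time integral of the occupancy is the sum of the storage times of all pairs. This quantity also measures noise. If stored pairs dephase at rate $\gamma$, the coherence of a GHZ state is multiplied by $e^{-\gamma s}$, where $s$ is the total storage time of its $n$ pairs. Minimizing cumulative occupancy thus minimizes the accumulated dephasing exponent. A switch can also shorten storage times by discarding pairs, at the expense of throughput, and we allow this in Section \ref{sec:identical}. We do not model the spontaneous loss of individual qubits.

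\section{Related Work}
\label{sec:related}
The closest work is \cite{NVGT20}, its sequel on the tripartite case \cite{NVGT22}, and the analysis of the bipartite switch in \cite{VGNT21}. These papers evaluate immediate swapping and do not optimize over the timing of swaps. In other architectures the natural rules can be suboptimal: see \cite{IVSW23} for repeater chains with cutoffs, and \cite{BVW} for switches with request queues and decoherence.

The switch is a stochastic matching model \cite{MM16} on the complete $n$-uniform hypergraph. Rahme and Moyal \cite{RM21} found its stability region under immediate matching for $n=3$. Mathieu \cite{Mat26} and Nguyen and Bu\v si\'c \cite{NB26} characterized the stabilizable hypergraph models. Mathieu showed that the switch is stabilizable exactly when all $\rho_i<1$, and that on some other hypergraphs postponement is needed even for stability.

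Less is known about optimal control. Exact solutions exist for special graphs such as the N-shaped graph, where the optimal policy postpones matches up to a threshold \cite{CBD19}. General models have policies that are optimal asymptotically or up to a bounded regret \cite{GW14,BM15,KAG24,Opt26}. We know of no earlier exact solution for the complete uniform hypergraph with $n\ge3$.

We use several standard ideas. Propagating inequalities through value iteration is surveyed in \cite{Koo07}, and balancing arguments go back at least to the shortest-queue problem \cite{Win77}. The $n$ queues of Section \ref{sec:identical} form a discrete analogue of the Atlas model \cite{BFK05}. The quadratic function of Section \ref{sec:conservation} is a multiple of a member of the family of Lyapunov functions in \cite{NVGT20}, and the idea of truncating it also comes from that paper. What we add is the extension of these objects to states in which swaps have been postponed, together with upper bounds on what postponement can gain.

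\section{The Model \& Preliminaries}
\label{sec:model}
\subsection{The Model}
Throughout, $k>n\ge2$ and $m=k-n$. We write $\N=\{0,1,\dots\}$, $|\x|$ for the sum of the entries of $\x$, $\e_i$ for a unit vector, $\one$ for the all-ones vector and $\one_S$ for the indicator vector of a set $S$. Inequalities and positive parts of vectors are taken entrywise.

Link $i$ generates pairs at rate $\mu_i>0$. Put
\[
\Lambda=\sum_{i=1}^k\mu_i,\qquad p_i=\mu_i/\Lambda,\qquad \rho_i=np_i,
\]
and let $\rho_{\min}$ and $\rho_{\max}$ be the extreme values of $\rho_i$. The links $I_1,I_2,\dots$ of the successive pairs are i.i.d.\ with law $(p_i)$. A state $\x\in\N^k$ records the number of stored pairs of each link, and link $i$ is \emph{occupied} if $x_i\ge1$. A \emph{swap} replaces $\x$ by $\x-\one_S$, where $S$ is a set of $n$ occupied links. A \emph{discard} replaces $\x$ by $\x-\e_i$, where $i$ is occupied.

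At step $t\ge1$ the switch sees $\X_{t-1}+\e_{I_t}$ and performs any number of swaps and discards, which results in the state $\X_t$. At step $0$ it does the same with the initial state, which is $\zero$ unless stated otherwise. A \emph{policy} $\pi$ makes the decisions of step $t$ as a function of $I_1,\dots,I_t$ and of a random element independent of the sequence $(I_t)$. If $D_t$ is the number of discards at step $t$, the cost of $\pi$ for horizon $N$ and price $\theta\in[0,\infty]$ is
\[
C_N^\pi=\E\sum_{t=0}^{N-1}\bigl(|\X_t|+\theta D_t\bigr),\qquad\text{with }\infty\cdot0=0.
\]
The price $\theta=\infty$ restricts the problem to lossless policies. The average occupancy is
\[
\bar Q^\pi=\liminf_{N\to\infty}\frac1N\sum_{t<N}\E|\X_t|.
\]
A policy is \emph{greedy} if it swaps as soon as $n$ links are occupied. The protocol of \cite{NVGT20} is the lossless greedy policy, which we denote by $\G$.

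This formulation covers policies that act in continuous time. The generation times are independent of $(I_t)$, so they can be included in the random element. If $\X_t$ is taken to be the state just before generation $t+1$, the compensation formula for the Poisson process shows that the expected integral of the occupancy up to generation $N$ is $\Lambda^{-1}\sum_{t<N}\E|\X_t|$.

\subsection{Preliminaries}
For a vector $\x$ of nonnegative integers and $j\in\N$, let
\[
r_j(\x)=\sum_i\min\{x_i,j\}.
\]
The increment $r_j(\x)-r_{j-1}(\x)$ counts the entries that are at least $j$. Hence $(r_j(\x))_j$ starts at $0$ and is concave, nondecreasing and eventually constant. Conversely, an integer sequence with these properties and with $r_1\le n$ comes from a vector in $\N^n$, which is unique up to the order of its entries.

A symmetric function $f$ on $\Z^n$ is \emph{Schur-convex} if $f(\w+\e_a)\ge f(\w+\e_b)$ whenever $w_a\ge w_b$. We need the following classical fact \cite[Chapters 4 and 5]{MOA11}.

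\begin{theorem}[Majorization]
\label{thm:major}
Let $\vv,\w\in\N^n$ satisfy $|\vv|=|\w|$ and $r_j(\vv)\le r_j(\w)$ for all $j$, in which case $\vv$ is said to majorize $\w$. Then $f(\vv)\ge f(\w)$ for every Schur-convex $f$.
\end{theorem}

Define the \emph{profile} of a state $\x\in\N^k$ as the vector $\w(\x)\in\N^n$, determined up to order, for which
\begin{equation}
\label{eq:profile}
r_j(\w(\x))=\min\{r_j(\x),\,nj\},\qquad j\in\N.
\end{equation}
It exists because the minimum of two concave sequences is concave. If at most $n$ links are occupied, the profile lists their contents, padded with zeros. In general, let
\[
M=M(\x)=\max\{j:r_j(\x)\ge nj\},\qquad d=d(\x)=r_M(\x)-nM.
\]
By concavity, $r_j(\x)\ge nj$ if and only if $j\le M$. Informally, $M$ swaps are being postponed, and $d$ of the pairs that they would leave behind are on links that the switch can still choose.

\begin{lemma}[Properties of the Profile]
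\label{lem:profile}
Let $\x\in\N^k$ and $\w=\w(\x)$.
\begin{itemize}
\item[(a)] $|\w|=|\x|$, $\min\w=M$ and $0\le d\le mM$. The entries of $\w$ that exceed $M$ are the entries of $\x$ that exceed $M$, together with $d$ further entries equal to $M+1$.
\item[(b)] $\w(\x+\e_i)$ is obtained from $\w$ by adding one to an entry equal to $\max\{x_i,M\}$.
\item[(c)] A discard lowers one entry of the profile by one.
\item[(d)] For every swap, $\w(\x-\one_S)+\one$ majorizes $\w$.
\end{itemize}
\end{lemma}
\begin{proof}
By (\ref{eq:profile}), the number of entries of $\w$ that are at least $j$ equals $n$ for $j\le M$, and equals $\#\{i:x_i\ge j\}$ for $j\ge M+2$. For $j=M+1$ it equals
\[
r_{M+1}(\x)-nM=d+\#\{i:x_i>M\},
\]
which is less than $n$. Together with $r_M(\x)\le kM$, this gives (a).

An arrival on link $i$ increases $r_j(\x)$ by one exactly when $j>x_i$. It therefore increases the right side of (\ref{eq:profile}) by one exactly when $j>\max\{x_i,M\}$. By (a), $\w$ has an entry equal to $\max\{x_i,M\}$, and raising that entry has the same effect. This proves (b), and (c) is (b) applied to $\x-\e_i$.

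Finally, $n+r_j(\x-\one_S)\le r_{j+1}(\x)$, so that
\[
r_{j+1}\bigl(\w(\x-\one_S)+\one\bigr)=\min\{n+r_j(\x-\one_S),\,n(j+1)\}\le r_{j+1}(\w).
\]
The two vectors have the same sum, which proves (d).
\end{proof}

\section{Optimality for Identical Links}
\label{sec:identical}
\begin{proposition}[Optimality of Immediate Swapping]
\label{prop:main}
Assume that the links are identical. For every horizon $N$ and every price $\theta\in[0,\infty]$, the minimum of $C_N^\pi$ over all policies is attained by a greedy policy. In particular, $C_N^\pi\ge C_N^{\G}$ for every lossless policy $\pi$ and every $N$.
\end{proposition}

We first write the dynamic program of the greedy policies in terms of profiles. For $\w\in\Z^n$ and a symmetric function $f\ge0$ on $\Z^n$, let
\begin{align*}
c(\w)&=|\w|-n\min\w,\\
Pf(\w)&=\frac1k\Bigl[\sum_{a=1}^nf(\w+\e_a)+m\,f(\w+\e_*)\Bigr],\\
Kf(\w)&=\inf\bigl\{f(\w')+\theta|\w-\w'|:\ \w'\in\Z^n,\ \w'\le\w\bigr\},
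\end{align*}
where $*$ is the index of any minimal entry of $\w$. If $s<n$ links are occupied, an arrival raises a zero entry of the profile with probability $(k-s)/k=(n-s+m)/k$. Hence $P$ describes an arrival in such a state. Define
\begin{equation}
\label{eq:dp}
U_0=0,\qquad U_{N+1}=K(c+PU_N).
\end{equation}
By the definition of $K$,
\begin{equation}
\label{eq:lip}
U_N(\w)\le U_N(\w')+\theta|\w-\w'|\qquad\text{whenever }\w'\le\w.
\end{equation}

The key step is to bound the value of moving one pair to a shorter queue. Let $\kappa=nk/m$. Let $\mathcal C$ be the set of symmetric functions $f\ge0$ on $\Z^n$ such that $f(\w+\one)=f(\w)$ and
\begin{equation}
\label{eq:exchange}
0\le f(\w+\e_a)-f(\w+\e_b)\le\kappa\,(w_a-w_b)\qquad\text{whenever }w_a\ge w_b.
\end{equation}

\begin{lemma}[Exchange Inequality]
\label{lem:exchange}
$U_N\in\mathcal C$ for every $N$.
\end{lemma}
\begin{proof}
It suffices to show that $f\in\mathcal C$ implies $c+Pf\in\mathcal C$ and $Kf\in\mathcal C$. Only (\ref{eq:exchange}) needs checking. By symmetry it holds when $w_a=w_b$, so assume that the gap $g=w_a-w_b$ is at least one.

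Let $\chi=1$ if $w_b$ is the only minimal entry of $\w$, and $\chi=0$ otherwise. Then
\[
c(\w+\e_a)-c(\w+\e_b)=n\chi.
\]
There is an index $l$ that is minimal in both $\w+\e_a$ and $\w+\e_b$. If $\chi=1$ take $l=b$, and otherwise take a minimal index of $\w$ other than $a$ and $b$. With $\delta(\vv)=f(\vv+\e_a)-f(\vv+\e_b)$, we get
\[
Pf(\w+\e_a)-Pf(\w+\e_b)=\frac1k\Bigl[\sum_{j=1}^n\delta(\w+\e_j)+m\,\delta(\w+\e_l)\Bigr].
\]
In each argument of $\delta$, the gap between entries $a$ and $b$ is nonnegative. The $n$ gaps in the sum add up to $ng$, and the last gap is $g-\chi$. By (\ref{eq:exchange}), the right side lies between $0$ and $\frac\kappa k(kg-m\chi)=\kappa g-n\chi$. Hence $c+Pf\in\mathcal C$.

For $Kf$, we match the candidates in the two infima without changing the number of removed units. A candidate $\w'\le\w$ is available in both. Any other candidate for $\w+\e_a$ has the form $\vv+\e_a$ with $\vv\le\w$ and $v_a=w_a\ge v_b$, and then $f(\vv+\e_b)\le f(\vv+\e_a)$. This gives the lower bound. Any other candidate for $\w+\e_b$ has the form $\vv+\e_b$ with $\vv\le\w$ and $v_b=w_b$, and then
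\[
f(\vv+\e_a)-f(\vv+\e_b)\le\kappa\,(v_a-v_b)^+\le\kappa g.
\]
This gives the upper bound.
\end{proof}

\begin{lemma}[Attainment]
\label{lem:attain}
Some greedy policy has cost $U_N(\zero)$ for horizon $N$.
\end{lemma}
\begin{proof}
We claim that the infimum in (\ref{eq:dp}) can be restricted to the finitely many $\w'\le\w$ with $\min\w'=\min\w$. This is trivial for $\theta=\infty$. Otherwise, suppose that $\min\w'<\min\w$, and obtain $\w''\le\w$ by adding one to each of the $j$ minimal entries of $\w'$. Then $c(\w'')=c(\w')+j-n\le c(\w')$. A minimal index of $\w'$ is also minimal in $\w''$, so (\ref{eq:lip}) gives $PU_N(\w'')\le PU_N(\w')+\theta j$. Thus $\w''$ is at least as good a candidate as $\w'$, and iterating proves the claim.

A greedy policy only sees states with at most $n$ occupied links. In such a state, with profile $\w$, let it swap $\min\w$ times. Let it then discard down to $\w'-(\min\w)\one$, where $\w'$ is a minimizer as in the claim for the remaining horizon. The step costs $c(\w')+\theta|\w-\w'|$ and leaves fewer than $n$ links occupied, so the next arrival is described by $P$. The lemma follows by induction.
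\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By Lemma \ref{lem:attain}, it is enough to show that from any initial state $\x_0$, every policy has cost at least $U_N(\w(\x_0))$ for horizon $N$. This is clear for $N=0$. Assume it for $N$, and consider horizon $N+1$.

Suppose that step $0$ makes $D_0$ discards and results in the state $\x$, with profile $\w$. By Lemma \ref{lem:profile}(d), Lemma \ref{lem:exchange} and Theorem \ref{thm:major}, a swap cannot decrease $U_{N+1}(\w(\cdot))$. By Lemma \ref{lem:profile}(c) and (\ref{eq:lip}), a discard decreases it by at most $\theta$. Therefore
\begin{equation}
\label{eq:step}
U_{N+1}(\w(\x_0))\le\theta D_0+U_{N+1}(\w)\le\theta D_0+c(\w)+PU_N(\w).
\end{equation}

We now compare an arrival in state $\x$ with the operator $P$. By Lemma \ref{lem:profile}(a) and (b), there is only one difference. Each of the $d$ further entries equal to $M+1$ is raised with probability $1/k$ under $P$, whereas in the switch that probability goes to a minimal entry. By Lemma \ref{lem:exchange} with gap one,
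\[
PU_N(\w)-\frac1k\sum_{i=1}^kU_N(\w(\x+\e_i))\ \le\ \frac{d\kappa}{k}=\frac{dn}{m}\ \le\ nM=|\x|-c(\w).
\]
Inserting this into (\ref{eq:step}) yields
\[
U_{N+1}(\w(\x_0))\le\theta D_0+|\x|+\frac1k\sum_{i=1}^kU_N(\w(\x+\e_i)).
\]
By the induction hypothesis, the expectation of the right side is at most the cost of the policy.
\end{proof}

\begin{corollary}
\label{cor:main}
Assume that the links are identical.
\begin{itemize}
\item[(a)] The minimum of $\bar Q^\pi$ over lossless policies is $\dfrac{k(n-1)}{2(k-n)}$.
\item[(b)] For every horizon and every policy, there is a randomized greedy policy whose expected cumulative occupancy and expected number of discards are both no larger.
\item[(c)] Let $\tau\in\N$ be a deadline, independent of the arrivals and of the policy, with $\Prob(\tau=t)$ nonincreasing in $t$. Among lossless policies, $\G$ maximizes the expected number of swaps made by step $\tau$.
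\end{itemize}
\end{corollary}
\begin{proof}
(a) The value $\bar Q^{\G}$ is given in \cite{NVGT20}, and also by Proposition \ref{prop:conservation} below.

(b) There are finitely many deterministic policies for a given horizon, so the achievable pairs of expectations form a polygon. Each vertex of its efficient frontier is the unique minimizer of the cost for some $\theta\in(0,\infty)$, and is therefore achieved by a greedy policy. Mixtures of these policies achieve the whole frontier.

(c) A lossless policy makes $(t-|\X_t|)/n$ swaps by step $t$, and the law of $\tau$ is a mixture of uniform laws on sets $\{0,\dots,N-1\}$.
\end{proof}

\section{A Conservation Law for the Stored Qubits}
\label{sec:conservation}
We now allow arbitrary rates in the stability region. Let $\omega(\x)=\sum_i(1-\rho_i)x_i$.

\begin{proposition}[Conservation Law]
\label{prop:conservation}
If $\rho_{\max}<1$, then every lossless policy satisfies
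\[
\liminf_{N\to\infty}\frac1N\sum_{t<N}\E\,\omega(\X_t)\ \ge\ \frac{n-1}2.
\]
For $\G$, the limit exists and equals $(n-1)/2$.
\end{proposition}
\begin{proof}
Let $V(\w)=\sum_aw_a^2-|\w|^2/n$ and $h(\x)=V(\w(\x))$. The function $V$ is nonnegative, Schur-convex and invariant under adding $\one$. By Lemma \ref{lem:profile}(d), a swap cannot decrease $h$. By Lemma \ref{lem:profile}(b),
\begin{equation}
\label{eq:incr}
h(\x+\e_i)-h(\x)=2\max\{x_i,M\}+1-\frac{2|\x|+1}{n}.
\end{equation}
Since $\sum_i\rho_i=n$, it follows that
\begin{equation}
\label{eq:drift}
n\sum_ip_i\bigl[h(\x+\e_i)-h(\x)\bigr]\ \ge\ n-1-2\omega(\x),
\end{equation}
with equality if $M(\x)=0$.

Under $\G$ we have $M(\X_t)=0$, and a swap subtracts $\one$ from the profile, which leaves $h$ unchanged. Hence, under $\G$,
\begin{equation}
\label{eq:driftG}
n\,\E\bigl[h(\X_{t+1})-h(\X_t)\mid\X_t\bigr]=n-1-2\omega(\X_t).
\end{equation}
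As $h\ge0=h(\zero)$, summing gives $\frac1N\sum_{t<N}\E\,\omega(\X_t)\le(n-1)/2$ for every $N$.

For a general policy we have no bound on $\E h(\X_N)$, so we truncate. For $T\ge1$ let $h_T=Th/(T+h)$, which takes values in $[0,T]$ and is not decreased by swaps. Appendix \ref{app:trunc} shows that
\begin{equation}
\label{eq:trunc}
n\sum_ip_i\bigl[h_T(\x+\e_i)-h_T(\x)\bigr]\ \ge\ n-1-2\omega(\x)-\epsilon_T(|\x|+1),\qquad\epsilon_T=\frac{4n^2}{\sqrt T}.
\end{equation}
Summing over $t<N$ and using $|\x|\le\omega(\x)/(1-\rho_{\max})$, we obtain
\[
\Bigl(2+\frac{\epsilon_T}{1-\rho_{\max}}\Bigr)\frac1N\sum_{t<N}\E\,\omega(\X_t)\ \ge\ n-1-\epsilon_T-\frac{nT}{N}.
\]
Let $N\to\infty$ and then $T\to\infty$.
\end{proof}

Thus a lossless policy cannot improve on $\G$ for one link without doing worse for another. The proposition also gives
\[
\bar Q^{\G}\le\frac{n-1}{2(1-\rho_{\max})}\le\frac{1-\rho_{\min}}{1-\rho_{\max}}\,\bar Q^\pi
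\]
for every lossless $\pi$. The next section shows that the last factor can be replaced by one when no link is dominant.

\section{Optimality for Non-Identical Links}
\label{sec:hetero}
\begin{proposition}[Optimality]
\label{prop:hetero}
If $\rho_{\max}\le0.33$, then $C_N^\pi\ge C_N^{\G}$ for every lossless policy $\pi$ and every $N$.
\end{proposition}

When the rates differ, it matters on which link a leftover pair sits, and the profile is no longer enough. We instead relax the problem, by letting such pairs become \emph{wildcards} that can stand in for any link.

A relaxed state is a pair $\xi=(\y,z)\in\N^k\times\N$, where $z$ counts the wildcards. Let
\[
|\xi|=|\y|+z,\qquad\sigma(\xi)=z+\#\{i:y_i\ge1\}.
\]
We write $\xi+\e_i=(\y+\e_i,z)$ for $1\le i\le k$, and $\xi+\e_0=(\y,z+1)$. If $\sigma(\xi)\ge n$, a \emph{relaxed swap} maps $\xi$ to $((\y-\one)^+,\sigma(\xi)-n)$, which lowers $|\xi|$ by $n$. If $\sigma(\xi)<n$, we call $\xi$ \emph{reduced}. Let $R\xi$ be the reduced state obtained by making relaxed swaps for as long as possible, and define
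\[
W_0=0,\qquad W_{N+1}(\xi)=|R\xi|+\sum_{j=1}^kp_j\,W_N(R\xi+\e_j).
\]
Relaxed swaps leave $W_N$ unchanged. Moreover $W_N(\zero,0)=C_N^{\G}$, because a swap made when $\sigma=n$ creates no wildcard.

Let $p=\max_ip_i$, and put
\[
\beta_s=\sum_{r=s}^{n-1}\frac{p}{1-rp}\quad(0\le s<n),\qquad A=\frac{n}{(1-(n-1)p)(1-\beta_0)}.
\]
Comparison with an integral gives $\beta_0\le-\ln(1-\rho_{\max})<0.401$. Since $0.401<0.67\times0.599$,
\begin{equation}
\label{eq:cond}
\beta_0<1\qquad\text{and}\qquad A\beta_0\le n.
\end{equation}

\begin{lemma}[Value of a Wildcard]
\label{lem:wild}
Assume $\rho_{\max}\le0.33$. For a reduced state $\xi=(\y,z)$ and a link $i$, let $J_N(\xi,i)=W_N(\xi+\e_i)-W_N(\xi+\e_0)$. Then
\begin{equation}
\label{eq:wild}
0\le J_N(\xi,i)\le A\bigl(y_i+\beta_{\sigma(\xi)}\bigr).
\end{equation}
In particular, by (\ref{eq:cond}), $J_N(\xi,i)\le n$ if $y_i=0$.
\end{lemma}
\begin{proof}
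We prove both bounds together by induction on $N$, the case $N=0$ being trivial. Write $\sigma=\sigma(\xi)$, and let $\nu=\sum_{j:y_j=0}p_j$, so that $\nu\ge1-\sigma p$.

Suppose first that $\sigma\le n-2$. Then $\xi+\e_j$ is reduced for $0\le j\le k$, and
\[
J_{N+1}(\xi,i)=\sum_{j=1}^kp_jJ_N(\xi+\e_j,i).
\]
This is nonnegative and at most $A\bigl(y_i+p_i+\beta_\sigma-\nu p/(1-\sigma p)\bigr)\le A(y_i+\beta_\sigma)$.

Suppose now that $\sigma=n-1$. The state $\xi'=((\y-\one)^+,0)$ is reduced, and $R(\xi+\e_0)=\xi'$. If $y_i=0$, then also $R(\xi+\e_i)=\xi'$, so $J_{N+1}(\xi,i)=0$.

If $y_i\ge1$, then $\xi+\e_i$ is reduced and $|\xi+\e_i|=|\xi'|+n$. For a link $j$ with $y_j\ge1$, a relaxed swap maps $\xi+\e_j+\e_0$ to $\xi'+\e_j$. For a link $j$ with $y_j=0$, it maps $\xi+\e_i+\e_j$ to $\xi'+\e_i$. Hence
\[
J_{N+1}(\xi,i)=n+\sum_{j:y_j\ge1}p_jJ_N(\xi+\e_j,i)+\sum_{j:y_j=0}p_j\bigl[J_N(\xi',i)-J_N(\xi',j)\bigr].
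\]
In the last sum, $0\le J_N(\xi',j)\le n$ by the induction hypothesis. So $J_{N+1}(\xi,i)\ge n-\nu n\ge0$, and
\begin{align*}
J_{N+1}(\xi,i)&\le n+A\bigl[(1-\nu)(y_i+\beta_{n-1})+p_i+\nu(y_i-1+\beta_0)\bigr]\\
&=A(y_i+\beta_{n-1})+A\bigl[p_i-\nu\beta_{n-1}\bigr]+\bigl[n-A\nu(1-\beta_0)\bigr].
\end{align*}
Both brackets in the last line are nonpositive, because $\nu\ge1-(n-1)p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hetero}]
Fix a lossless policy. Run alongside it a relaxed state $\xi=(\y,z)$ that starts empty, receives the same arrivals, and makes a relaxed swap whenever the policy swaps. The relations $\y\le\x$ and $|\xi|=|\x|$ with the true state $\x$ are preserved. Indeed, at a swap we have $(\y-\one)^+\le\x-\one_S$. Summing the entries gives $\sigma(\xi)\ge n$, so the relaxed swap is allowed.

We claim that every relaxed state satisfies
\begin{equation}
\label{eq:verify}
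W_{N+1}(\xi)\le|\xi|+\sum_{i=1}^kp_iW_N(\xi+\e_i).
\end{equation}
This is an equality if $\xi$ is reduced. Otherwise $|\xi|\ge|R\xi|+n$, and the relaxed swaps that lead from $\xi$ to $R\xi$ can also be applied to $\xi+\e_i$. The extra pair stays on link $i$ until a swap finds it alone there, and from then on it is an extra wildcard. The result is therefore $R\xi+\e_i$ or $R\xi+\e_0$, and the second case occurs only if link $i$ is unoccupied in $R\xi$. By Lemma \ref{lem:wild}, $W_N(\xi+\e_i)\ge W_N(R\xi+\e_i)-n$ in both cases. This proves (\ref{eq:verify}).

Since relaxed swaps do not change $W_N$, applying (\ref{eq:verify}) at each step shows that $C_N^\pi\ge W_N(\zero,0)=C_N^{\G}$.
\end{proof}

The next result shows that some restriction on the rates is needed, and that the constant $0.33$ is not far from the best possible. It also shows that Proposition \ref{prop:main} can fail after adding links that are almost never active. Let $\Omega=0.5671\ldots$ be the solution of $\Omega e^\Omega=1$.

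\begin{proposition}[Suboptimality]
\label{prop:sub}
Consider a switch with $k_0>n$ fast links of rate $1$ and $n$ slow links of rate $\delta$. If
\begin{equation}
\label{eq:sub}
\sum_{r=0}^{n-2}\frac1{k_0-r}>1-\frac n{k_0},
\end{equation}
then for all sufficiently small $\delta>0$ some lossless policy has $\bar Q^\pi<\bar Q^{\G}$. Consequently, for every $\bar\rho>1-\Omega=0.4328\ldots$ there is a switch with $\rho_{\max}\le\bar\rho$ for which $\G$ does not minimize the average occupancy.
\end{proposition}
\begin{proof}
Let $\rho=n/k_0$, and allow $\delta\in[0,1]$, so that $\rho_{\max}\le\rho<1$. Under $\G$, let $\tau$ be the first step $t\ge1$ with $\X_t=\zero$. For $\y\in\{\zero,\e_1,\dots,\e_k\}$, Appendix \ref{app:tails} shows that $\Prob_{\y}(\tau>t)$ decays geometrically, uniformly in $\delta$. Since $|\X_t|\le t+1$, the expectations $\E_{\y}\tau$ and $\E_{\y}\sum_{t<\tau}|\X_t|$ are uniformly convergent series of polynomials in $(p_i)$. It follows that
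\[
g=\bar Q^{\G}=\frac{\E_{\zero}\sum_{t<\tau}|\X_t|}{\E_{\zero}\tau}\qquad\text{and}\qquad u(\y)=\E_{\y}\sum_{t<\tau}(|\X_t|-g)
\]
are continuous in $\delta\in[0,1]$. From $u(\zero)=0$ we get $\sum_jp_ju(\e_j)=g$.

Fix a fast link $f$ and a slow link $s$, and take $\delta=0$. Summing (\ref{eq:driftG}) up to $\tau$, which the geometric tail permits, gives
\[
\E_{\y}\sum_{t<\tau}\Bigl(\omega(\X_t)-\frac{n-1}2\Bigr)=\frac n2\,h(\y).
\]
Here $\omega(\x)$ equals $(1-\rho)|\x|$ plus $\rho$ times the number of slow pairs in $\x$. The case $\y=\zero$ yields $(1-\rho)g=(n-1)/2$. Starting from $\e_s$, the slow pair is stored until $n-1$ distinct fast links have generated a pair, which takes $\sum_{r=0}^{n-2}k_0/(k_0-r)$ steps on average. Since $h(\e_f)=h(\e_s)$,
\[
u(\e_f)-u(\e_s)=\frac{n}{1-\rho}\sum_{r=0}^{n-2}\frac1{k_0-r}>n
\]
by (\ref{eq:sub}). By continuity, for all small $\delta>0$,
\begin{equation}
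\label{eq:gain}
\sum_{j\text{ fast}}p_j\bigl[u(\e_j)-u(\e_s)\bigr]>n.
\end{equation}

Let $\pi$ follow $\G$ with one exception. Suppose that, starting from the empty state, the next $n$ arrivals come from the $n$ distinct slow links, an event of probability $\eta>0$. Then $\pi$ waits for one more arrival, on link $j$ say. If $j$ is fast, it swaps so as to leave $\e_s$. If $j$ is slow, it swaps so as to leave $\e_j$. Over one excursion of $\pi$ from the empty state, the expected sum of $|\X_t|-g$ is
\[
\eta\Bigl[n-g+\sum_{j\text{ fast}}p_ju(\e_s)+\sum_{j\text{ slow}}p_ju(\e_j)\Bigr]
=\eta\Bigl[n-\sum_{j\text{ fast}}p_j\bigl(u(\e_j)-u(\e_s)\bigr)\Bigr].
\]
This is negative by (\ref{eq:gain}), so the renewal-reward theorem gives $\bar Q^\pi<g$.

For the last claim, fix $\rho_0$ with $1-\Omega<\rho_0<\min\{\bar\rho,1\}$, take $k_0=\lceil n/\rho_0\rceil$, and let $n\to\infty$. The two sides of (\ref{eq:sub}) tend to $-\ln(1-\rho_0)$ and $1-\rho_0$, and the first limit is the larger.
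\end{proof}

For example, (\ref{eq:sub}) holds for a tripartite switch with five fast links and three slow ones.

\section{Conclusion}
\label{sec:conclusion}
For a switch with identical Poisson links and an ideal memory, postponing a swap never lowers the optimal expected cost, whatever the horizon and the price of discarding. The occupancy computed in \cite{NVGT20} is therefore a limit for all lossless non-anticipative policies, and can be reduced only by giving up pairs. For non-identical links, immediate swapping attains a conservation bound in the whole stability region, and it minimizes the total occupancy among lossless policies when $\rho_{\max}\le0.33$.

Three questions remain: $(i)$ the best constant in Proposition \ref{prop:hetero}, which we have located only between $0.33$ and $1-\Omega$; $(ii)$ an explicit description of the optimal discarding rule in (\ref{eq:dp}); and $(iii)$ whether immediate swapping maximizes throughput for identical links when stored qubits are lost independently of one another. Our argument does not settle $(iii)$, because the harm done by such a loss depends on the state.

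\begin{thebibliography}{99}
\bibitem{BFK05} A.~Banner, R.~Fernholz and I.~Karatzas. Atlas models of equity markets. \emph{Ann. Appl. Probab.} 15, 2005.
\bibitem{BVW} S.~Bhambay, T.~Vasantam and N.~Walton. Optimal scheduling in a quantum switch. Preprint, 2025.
\bibitem{BM15} A.~Bu\v si\'c and S.~Meyn. Approximate optimality with bounded regret in dynamic matching models. \emph{ACM SIGMETRICS Perform. Eval. Rev.} 43(2), 2015.
\bibitem{CBD19} A.~Cadas, A.~Bu\v si\'c and J.~Doncel. Optimal control of dynamic bipartite matching models. In \emph{Proc. VALUETOOLS}, 2019.
\bibitem{GW14} I.~Gurvich and A.~Ward. On the dynamic control of matching queues. \emph{Stochastic Systems} 4, 2014.
\bibitem{IVSW23} \'A.~G.~I\~nesta, G.~Vardoyan, L.~Scavuzzo and S.~Wehner. Optimal entanglement distribution policies in homogeneous repeater chains with cutoffs. \emph{npj Quantum Inf.} 9, 2023.
\bibitem{KAG24} S.~Kerimov, I.~Ashlagi and I.~Gurvich. Dynamic matching: characterizing and achieving constant regret. \emph{Management Science} 70, 2024.
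\bibitem{Koo07} G.~Koole. Monotonicity in Markov reward and decision chains: theory and applications. \emph{Found. Trends Stoch. Syst.} 1, 2007.
\bibitem{MM16} J.~Mairesse and P.~Moyal. Stability of the stochastic matching model. \emph{J. Appl. Probab.} 53, 2016.
\bibitem{MOA11} A.~W.~Marshall, I.~Olkin and B.~C.~Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
\bibitem{Mat26} F.~Mathieu. Online stochastic matchings: stability on hypergraphs. arXiv:2607.18935, 2026.
\bibitem{NVGT20} P.~Nain, G.~Vardoyan, S.~Guha and D.~Towsley. On the analysis of a multipartite entanglement distribution switch. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 4(2), 2020. arXiv:2212.01784.
\bibitem{NVGT22} P.~Nain, G.~Vardoyan, S.~Guha and D.~Towsley. Analysis of a tripartite entanglement distribution switch. \emph{Queueing Systems} 101, 2022.
\bibitem{NB26} D.~D.~Nguyen and A.~Bu\v si\'c. Stability in stochastic hypergraph matching I: necessary and sufficient criteria. arXiv:2607.23778, 2026.
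\bibitem{Opt26} Optimality in stochastic matching I: average cost with bounded regret in heavy traffic. arXiv:2612.25502, 2026.
\bibitem{RM21} Y.~Rahme and P.~Moyal. A stochastic matching model on hypergraphs. \emph{Adv. Appl. Probab.} 53, 2021. arXiv:1907.12711.
\bibitem{VGNT21} G.~Vardoyan, S.~Guha, P.~Nain and D.~Towsley. On the stochastic analysis of a quantum entanglement distribution switch. \emph{IEEE Trans. Quantum Eng.} 2, 2021.
\bibitem{Win77} W.~Winston. Optimality of the shortest line discipline. \emph{J. Appl. Probab.} 14, 1977.
\end{thebibliography}

\appendix
\section{Proof of Inequality (\ref{eq:trunc})}
\label{app:trunc}
Fix $\x$, and write $h=h(\x)$ and $L=|\x|-nM$. Since $h$ is the sum of the squared deviations of the entries of $\w(\x)$ from their mean, and $M$ is the smallest entry,
\begin{equation}
\label{eq:hL}
L/n\le\sqrt h\le L\le|\x|.
\end{equation}
By (\ref{eq:incr}), the increment $\zeta_i=h(\x+\e_i)-h$ equals $2(x_i-M)^++1-(2L+1)/n$. By Lemma \ref{lem:profile}(a), $(x_i-M)^+\le L$, so the absolute value of $\zeta_i$ is at most $2L+1$. With $\lambda=T^2/(T+h)^2$,
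\[
h_T(\x+\e_i)-h_T(\x)=\lambda\zeta_i-\frac{\lambda\zeta_i^2}{T+h+\zeta_i}.
\]
As $h+\zeta_i\ge0$, the subtracted term is at most
\[
\frac{\zeta_i^2}{T+h}\le(2L+1)\,\frac{2n\sqrt h+1}{T+h}\le(2|\x|+1)\,\frac{n+1}{\sqrt T}.
\]
Also $0\le1-\lambda\le2h/(T+h)\le\sqrt{h/T}\le|\x|/\sqrt T$. By (\ref{eq:drift}) and $\omega\ge0$, the left side of (\ref{eq:trunc}) is therefore at least
\[
n-1-2\omega(\x)-\frac{(n-1)|\x|+n(n+1)(2|\x|+1)}{\sqrt T}.
\]
The numerator is at most $4n^2(|\x|+1)$, which proves (\ref{eq:trunc}).

\section{Return Times in Proposition \ref{prop:sub}}
\label{app:tails}
We work under $\G$, and all constants are independent of $\delta\in[0,1]$. Let $F$ be the finite set of states with fewer than $n$ occupied links and $|\x|\le(n-1)/(1-\rho)$. It contains $\zero$ and all the $\e_j$.

Outside $F$, (\ref{eq:driftG}) shows that the drift of $h$ is at most $-(1-\rho)|\x|/n$. By (\ref{eq:hL}) and the concavity of the square root, the drift of $\sqrt h$ is then at most $-(1-\rho)/(2n)$. Moreover, $\sqrt h$ is the Euclidean norm of the centered profile, so it changes by at most one per step. Hence, for a small enough $\gamma>0$, the expectation of $e^{\gamma\sqrt h}$ contracts by a fixed factor less than one at each step outside $F$. Return times from $F$ to $F$ thus have uniformly geometric tails.

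From any state, successive arrivals on unoccupied fast links lead to a swap within $n$ steps. That swap removes these arrivals and one pair from each link that was occupied. Such arrivals are always possible because $k_0>n$, and each has probability at least $1/k$. So from every state of $F$, the chain reaches $\zero$ within a bounded number of steps with probability bounded away from zero. Together with the bound on return times to $F$, this gives constants $B<\infty$ and $\varrho<1$ such that $\Prob_{\y}(\tau>t)\le B\varrho^t$ for all $\y\in F$.

\end{document}
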